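# Correcting Convexity Bias from Function Evaluations: The Optimal Factor Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function evaluated at a sample mean overestimates its value at the true mean. Ma and Ying proposed to correct this bias using only convexity and the ability to evaluate the function. We determine how much these two resources can achieve in high dimension $d$. For convex Lipschitz functions, the smallest worst-case error attainable with subexponentially many evaluations is asymptotically one quarter of that of the naive estimate. A leave-one-out proximal method attains it. The fraction is one half if the evaluation points are chosen nonadaptively, as in the bootstrap, or if there are only $o(d)$ of them. Without convexity it is one. For convex functions with Lipschitz gradient, the optimal fraction of the second-order error is again one quarter. We also obtain the sharp constant in the minimax regret of stochastic linear optimization over subsets of the unit ball.

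## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ be convex, and let $x_1,\dots,x_n$ be independent observations from an unknown distribution with mean $x^*$ and covariance $\Sigma$. The quantity of interest is $F(x^*)$. The naive estimate $F(\bar x)$, where $\bar x$ is the sample mean, is too large on average:
$$\mathbb E F(\bar x)\ge F(x^*).$$
Ma and Ying [1] correct it with a shift or a scale factor computed by the bootstrap. They stress that this needs nothing beyond convexity and evaluations of $F$. For a fixed smooth $F$ satisfying a condition on its derivatives, they prove a gain of order $n^{-2}$ in the mean squared error. Many of their experiments, however, have $d\gg n$, where the bias can be the main source of error. We ask what the best possible use of convexity and function evaluations is when the bias can dominate.

The general theory of functional estimation gives rates. For functions of smoothness $s$, the minimax error is of order $(\|\Sigma\|/n)^{1/2}+(\operatorname{tr}\Sigma/n)^{s/2}$; see [2, 3] for Gaussian models and [4, 5] for general distributions. For $s\le2$ the naive estimate already has this rate, so the benefit of a correction lies in a constant that these results leave undetermined. Exact constants are known for particular functionals, such as the $\ell_1$ norm [6]. A different black-box model, in which the functional is known and a pilot estimate is opaque, is studied in [7]. In stochastic optimization, bracketing the optimal value between in-sample and out-of-sample values is classical [8], and [9, 10] correct the in-sample value of a given decision. Yang and Yuan [11] find the global minimax regret of Gaussian linear optimization up to universal factors, and sharp local constants in fixed dimension.

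In this work we find the exact constants, and show how they depend on the way the evaluations are spent. Theorems 2–4 can be summarized as follows.

**Theorem 1 (Informal main theorem).** *Let the sample size and the effective dimension of the noise tend to infinity, and allow $e^{o(d)}$ evaluations of $F$. The best worst-case root mean squared error, divided by that of the naive estimate, has the following limit.*

| Functions | Evaluations | Limit |
|---|---|---|
| Lipschitz | any | $1$ |
| convex, Lipschitz | nonadaptive, or $o(d)$ in number | $1/2$ |
| convex, Lipschitz | adaptive, many more than $d$ | $1/4$ |
| convex, Lipschitz gradient (second-order error) | any number tending to infinity | $1/4$ |

For Lipschitz functions, convexity is therefore worth a factor of $16$ in sample size. The bootstrap corrections gain nothing in the worst case (Section 4), but a clipping step makes them optimal (Corollary 1). Even complete knowledge of $F$ cannot in general bring the fraction below $1/\sqrt{8e}\approx0.214$ (Theorem 5).

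Several ingredients are borrowed. The upper bound sharpens, for linear losses, the stability argument for regularized empirical optimization [12, 13]. Altering a function where an algorithm does not look is the standard approach to oracle lower bounds [14]. We combine it with a random Gaussian code [15] whose rate is just above capacity.

## 2 Problem settings and methods

### 2.1 Problem settings

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We assume that a bound $\operatorname{tr}\Sigma\le\sigma^2$ is known, and write
$$\varepsilon=\frac{\sigma}{\sqrt n},\qquad \tau=\frac{\sigma}{\sqrt{n-1}},\qquad u_i=\frac1{n-1}\sum_{j\ne i}x_j .$$
We use three classes of functions on $\mathbb R^d$:

- $\mathcal L$, the 1-Lipschitz functions;
- $\mathcal C$, the convex 1-Lipschitz functions;
- $\mathcal S$, the convex functions with 1-Lipschitz gradient.

Other known Lipschitz constants are handled by rescaling.

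An *estimator with budget $Q$* sees the observations, may use private randomness, and obtains the exact value of $F$ at $Q$ successively chosen points. It is *nonadaptive* if the points do not depend on the values returned. The shifting and scaling methods of [1], the iterated bootstrap and the jackknife are all nonadaptive.

For $\mathcal L$ and $\mathcal C$, the *error* of an estimate $T$ is $T-F(x^*)$. For $\mathcal S$ we use the *second-order error*
$$T-F(x^*)-\langle\nabla F(x^*),\bar x-x^*\rangle .$$
The subtracted term has mean zero, is present even for linear $F$, and is unbounded over $\mathcal S$.

### 2.2 The proximal method

For $F\in\mathcal C$ define
$$y(u)=\arg\min_y\Big\{F(y)+\frac{\|y-u\|^2}{2\tau}\Big\},\qquad g(u)=\frac{u-y(u)}{\tau}.$$
Then $g(u)$ is a subgradient of $F$ at $y(u)$, so $\|g(u)\|\le1$. Both $y$ and $\tau g$ are 1-Lipschitz maps [16].

The method builds a supporting plane of $F$ from $n-1$ observations and evaluates it at the remaining one. This underestimates $F(x^*)$ on average, and a fixed shift then centers the bias.

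**Algorithm 1 (The proximal method).**

1. For $i=1,\dots,n$, compute $y_i=y(u_i)$ and $g_i=(u_i-y_i)/\tau$.
2. Return
$$\hat F_{\rm prox}=\frac1n\sum_{i=1}^n\big[F(y_i)+\langle g_i,x_i-y_i\rangle\big]+\frac\tau4 .$$

Section 8 gives a version that uses only finitely many values of $F$.

### 2.3 The trapezoid method

For $F\in\mathcal S$ no optimization is needed. We apply half of the usual cross-fitted linear correction:
$$\hat F_{\rm trap}=\frac1n\sum_{i=1}^n\Big[F(u_i)+\frac12\langle\nabla F(u_i),x_i-u_i\rangle\Big].$$
In expectation, this is the trapezoid rule for integrating $\nabla F$ from $u_i$ to $x^*$. The term containing the unknown $\nabla F(x^*)$ has mean zero and is omitted.

### 2.4 Dealing with functionals

A functional of a distribution $p$ on $d$ points is covered by recording each sample as a standard basis vector. Then $x^*=p$, we may take $\sigma=1$, and $\|\Sigma\|\le\max_jp_j$. The Lipschitz conditions refer to the $\ell_2$ distance between probability vectors.

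## 3 Theoretical results

Fix $\kappa\ge3$ and let $1\le r\le d$. The letter $C$ denotes constants that depend only on $\kappa$.

**Assumption 1.** $\operatorname{tr}\Sigma\le\sigma^2$.

**Assumption 2.** $\|\Sigma\|\le\sigma^2/r$ and $\mathbb E\|x_1-x^*\|^4\le\kappa\sigma^4$.

The number $r$ plays the role of an effective dimension. The distribution $N(x^*,\sigma^2I/d)$ satisfies both assumptions. Put $\omega=(r^{-1}+n^{-1/2})^{1/2}$.

**Upper bounds.** The bias bounds hold in every dimension and for every $n\ge2$.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) If $F\in\mathcal C$, then $|\mathbb E\hat F_{\rm prox}-F(x^*)|\le\tau/4$. If Assumption 2 also holds, the standard deviation of $\hat F_{\rm prox}$ is at most $C\tau\omega$.*

*(b) If $F\in\mathcal S$, then $|\mathbb E\hat F_{\rm trap}-F(x^*)|\le\tau^2/8$. If Assumption 2 also holds, the standard deviation of the second-order error is at most $C\tau^2\omega$.*

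The shift $\tau/4$ is wasteful on easy problems. It can be avoided by using the proximal method only as a safeguard for another estimate.

**Corollary 1.** *Let $F\in\mathcal C$ and suppose Assumptions 1 and 2 hold. Any estimate, once projected onto the interval*
$$I=\big[\min\{\hat F_{\rm prox},\,F(\bar x)-\tau/4\},\ \hat F_{\rm prox}\big],$$
*has root mean squared error at most $\tau(1/4+C\omega)$.*

*Suppose moreover that $\nabla F$ is Lipschitz, and that $F$, $\sigma$ and the distribution stay fixed as $n\to\infty$. Then any estimate of the form $F(\bar x)+o_P(n^{-1/2})$ is left unchanged with probability tending to one. This includes the shifting method of [1] when the number of resamples tends to infinity.*

**Optimality.** The constant $1/4$ cannot be improved, even for norms and Gaussian noise with known covariance.

**Theorem 3.** *For each $\eta\in(0,1/20]$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $n\ge1$, and let $T$ be an estimator with budget $Q\le e^{cd}$. Then there are a point $x^*$ and a norm $F$ with $\frac12\|\cdot\|\le F\le\|\cdot\|$ such that, for observations from $N(x^*,\sigma^2I/d)$,*
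$$\mathbb E|T-F(x^*)|\ge\Big(\frac14-3\eta\Big)\varepsilon .$$

Let $\mathcal R(\mathcal F,Q)$ be the minimax root mean squared error of estimators with budget $Q$. The worst case is taken over $F\in\mathcal F$ and all distributions satisfying Assumptions 1 and 2. For the naive estimate, the worst case equals $\varepsilon$ on $\mathcal L$ and $\mathcal C$, and is attained by $\|x-x^*\|$. On $\mathcal S$ it equals $(1+o(1))\varepsilon^2/2$ as $n,r\to\infty$, and is attained by $\|x\|^2/2$ (see Lemma 2).

**Theorem 4.** *Consider any sequence of problems with $n,r\to\infty$, $Q\ge1$ and $\log Q=o(d)$.*

*(a) $\mathcal R(\mathcal L,Q)/\varepsilon\to1$.*

*(b) $\mathcal R(\mathcal C,Q)/\varepsilon\to1/2$ if $Q=o(d)$. For nonadaptive estimators, the limit is $1/2$ without this restriction.*

*(c) $\mathcal R(\mathcal C,Q)/\varepsilon\to1/4$ if $Q/d\to\infty$.*

*(d) $\mathcal R(\mathcal S,Q)/(\varepsilon^2/2)\to1/4$ if $Q\to\infty$. Nonadaptive estimators attain this limit.*

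**Known functions.** Let $\mathcal R_{\rm known}$ be the supremum over $F\in\mathcal C$ of the minimax root mean squared error when the estimator may depend on $F$ in any way.

**Theorem 5.** *If $n,r\to\infty$ with $r\le2n$ and $d\ge8n^2$, then*
$$\frac1{\sqrt{8e}}-o(1)\le\frac{\mathcal R_{\rm known}}{\varepsilon}\le\frac14+o(1).$$

For the related decision problem, we obtain the exact constant with no restriction on access or computation. Let $W$ be a nonempty compact convex subset of the unit ball. The *regret* of a data-dependent choice $\hat w\in W$ is $\max_{w\in W}\langle w,x^*\rangle-\mathbb E\langle\hat w,x^*\rangle$.

**Corollary 2.** *Under Assumption 1, the projection of $\bar x/\varepsilon$ onto $W$ has regret at most $\varepsilon/2$. Conversely, for every $n$ and $\gamma<1/2$ there are $d$ and $W$ such that every rule has regret at least $\gamma\varepsilon$ under some distribution $N(x^*,\sigma^2I/d)$.*

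### 3.1 Proof sketch of Theorem 3

This subsection is only a guide to Section 7. Take $\varepsilon=1$, and draw $x^*$ from a random code with slightly more than $2^{d/2}$ words of length about one. The code is too large to be decoded. Given the data, $x^*$ is close to $\bar x/2$ in every fixed direction, with overwhelming probability.

Let $\mathcal K$ consist of the vectors in the unit ball whose inner product with every codeword is at most about $1/2$ in absolute value. Its support function $F_0$ is at most about $1/2$ at $x^*$. The code is also small enough for $\mathcal K$ to contain a ball around $\bar x/2$.

These two facts imply that $|\langle x^*,q\rangle|\le F_0(q)$ at every point $q$ the estimator can find. So it cannot distinguish $F_0$ from $\max\{F_0,|\langle x^*,\cdot\rangle|\}$, whose value at $x^*$ is about $1$. It must err by about $1/4$ on one of the two functions.

## 4 Examples

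We report no simulations. The following examples can be computed by hand. In the first two, the observations are uniform on the standard basis of $\mathbb R^d$, $\sigma=1$, and $d\gg n^2$.

### 4.1 A norm on which resampling has no effect

Let $F(x)$ be $n^{-1/2}$ times the sum of the $n$ largest absolute coordinates of $x$. Then $F\in\mathcal C$ and $F(x^*)=\sqrt n/d$. Every resampled mean is a probability vector with at most $n$ nonzero entries, so $F$ equals $n^{-1/2}$ on all of them. The shifting and scaling methods of [1] therefore return the naive estimate. Their error is $(1-n/d)\varepsilon$ for any number of resamples.

### 4.2 A sum of Huber functions

Let $F(x)=\sum_jH(x^j)$, where $H(t)=t^2/2$ for $|t|\le1/n$ and $H(t)=|t|/n-1/(2n^2)$ otherwise. Then $F\in\mathcal S$, $F(x^*)=1/(2d)$, and the linear term in the second-order error vanishes.

At a mean of $n$ basis vectors of which $k$ are distinct, $F=1/n-k/(2n^2)$. With high probability the sample has $k=n$, and a bootstrap resample has $k=(1-1/e+o(1))n$. The shifting method thus leaves the fraction $1-1/e\approx0.63$ of the naive error $\varepsilon^2/2$. The trapezoid method leaves at most $1/4+o(1)$.

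### 4.3 Linear optimization

Let $W$ be the convex hull of $e_1$ and the unit ball of $e_1^\perp$. Take observations from $N(x^*,\sigma^2I/d)$ with $x^*=\gamma\varepsilon e_1$ and $0<\gamma<1$. As $d\to\infty$, the maximizer of $\langle w,\bar x\rangle$ lies in $e_1^\perp$ with probability tending to one, so its regret tends to $\gamma\varepsilon$. As $\gamma\to1$, this is twice the guarantee of Corollary 2.

## 5 Summary

Convexity and function evaluations reduce the worst-case error of the naive estimate by a factor of four, and no more. For Lipschitz functions, a factor of two comes from knowing the sign of the bias. The other factor of two requires adaptive evaluations, at least of the order of the dimension in number.

These are worst-case statements, and particular functions can be estimated much better. They require known bounds on the noise and on the Lipschitz constant, so they do not cover the entropy. We have not determined the constant when $Q$ is proportional to $d$. When $F$ is fully known, we have only located it between $1/\sqrt{8e}$ and $1/4$.

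## 6 Proof of Theorem 2

### 6.1 Notations

Both methods commute with translations, so we take $x^*=0$ in this section. We write $\operatorname{sd}$ for the standard deviation.

### 6.2 Main proof

**The proximal method.** Put $h(u)=F(y(u))-\langle g(u),y(u)\rangle$. Then
$$\hat F_{\rm prox}=\frac\tau4+\frac1n\sum_ih(u_i)+\frac1n\sum_i\langle g(u_i),x_i\rangle .\tag{1}$$
The last sum has mean zero because $x_i$ is independent of $u_i$. Since $\mathbb E\|u_i\|^2\le\tau^2$, Lemma 1 gives $F(0)-\tau/2\le\mathbb Eh(u_i)\le F(0)$. This proves the bias bound.

The Lipschitz properties of $F$, $y$ and $g$, together with $\|y(b)\|\le\|b\|+\tau$, give
$$|h(a)-h(b)|\le(3+\|b\|/\tau)\|a-b\| .$$
Lemma 2, applied to $h/3$, shows that $\operatorname{sd}h(u_i)\le C\tau\omega$. By the triangle inequality, the same bound holds for the average of the $h(u_i)$. Lemma 3 bounds the last term of (1).

**The trapezoid method.** The estimate is linear in $F$ and equals $F(\bar x)$ for affine $F$. Subtracting an affine function therefore leaves the second-order error unchanged, and we may assume $F(0)=0$ and $\nabla F(0)=0$. With $h(u)=F(u)-\frac12\langle\nabla F(u),u\rangle$, the error is
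$$\frac1n\sum_ih(u_i)+\frac1{2n}\sum_i\langle\nabla F(u_i),x_i\rangle .$$
The function $\phi(t)=F(tu)$ has a Lipschitz derivative, and $0\le\phi''\le\|u\|^2$ almost everywhere. Hence
$$|h(u)|=\Big|\int_0^1\Big(\frac12-t\Big)\phi''(t)\,dt\Big|\le\frac{\|u\|^2}8 ,$$
which proves the bias bound. Also $|h(a)-h(b)|\le2(\|a\|+\|b\|)\|a-b\|$. The bound on the standard deviation follows from Lemma 2 for $h/(2\tau)$ and Lemma 3 for $\nabla F/\tau$. ∎

### 6.3 Proof of Corollary 1

Write $P=\hat F_{\rm prox}$, and let $g^*$ be a subgradient of $F$ at $0$. Since $F(\bar x)\ge F(0)+\langle g^*,\bar x\rangle$, every $T\in I$ satisfies
$$|T-F(0)|\le\tau/4+|P-\mathbb EP|+|\langle g^*,\bar x\rangle| .$$
The last term has second moment at most $\tau^2/r$. This proves the first claim.

If $\nabla F$ is $\beta$-Lipschitz, so is $g=\nabla F\circ y$. Since $\sum_i(x_i-\bar x)=0$,
$$P-\frac\tau4-F(\bar x)=\frac1n\sum_i\big[F(y_i)+\langle g_i,\bar x-y_i\rangle-F(\bar x)\big]+\frac1n\sum_i\langle g_i-g(\bar x),x_i-\bar x\rangle .$$
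The summands are bounded in absolute value by $\frac\beta2(\tau+\|u_i-\bar x\|)^2$ and $\beta\|u_i-\bar x\|\|x_i-\bar x\|$, respectively. As $\|u_i-\bar x\|=\|x_i-\bar x\|/(n-1)$, both averages are $O_P(1/n)$. Thus $I$ contains $[F(\bar x)-\tau/8,F(\bar x)+\tau/8]$ with probability tending to one.

Finally, given the data, the bootstrap shift with $K$ resamples has mean $O_P(1/n)$ and variance $O_P(1/(nK))$. It is therefore $o_P(n^{-1/2})$ when $K\to\infty$. ∎

### 6.4 Lemmas

The first lemma is the source of the constant.

**Lemma 1.** *Let $F\in\mathcal C$, let $\tau>0$ be arbitrary, and let $u$ be a centered random vector with finite variance. With $y=y(u)$ and $g=g(u)$,*
$$0\le F(0)-\mathbb E\big[F(y)-\langle g,y\rangle\big]\le\frac\tau4+\frac{\mathbb E\|u\|^2}{4\tau}.$$

*Proof.* The left inequality is the subgradient inequality. Let $\bar g=\mathbb Eg$, so that $\mathbb Ey=-\tau\bar g$. The Lipschitz property and Jensen's inequality give
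$$F(0)\le F(\mathbb Ey)+\tau\|\bar g\|\le\mathbb EF(y)+\tau\|\bar g\| .$$
The middle expression in the lemma is therefore at most
$$\tau\|\bar g\|+\mathbb E\langle g,u-\tau g\rangle=\tau\big(\|\bar g\|-\|\bar g\|^2\big)+\mathbb E\big[\langle g-\bar g,u\rangle-\tau\|g-\bar g\|^2\big].$$
The first term is at most $\tau/4$. The last bracket is at most $\|u\|^2/(4\tau)$. ∎

**Lemma 2.** *Let $w$ be the mean of $m$ centered observations satisfying Assumptions 1 and 2, and let $\tau=\sigma/\sqrt m$. Then*
$$\operatorname{Var}\|w\|^2\le\tau^4(\kappa/m+2/r).\tag{2}$$
*If $|h(a)-h(b)|\le\big(1+(\|a\|+\|b\|)/\tau\big)\|a-b\|$ for all $a,b$, then*
$$\operatorname{Var}h(w)\le C\tau^2(r^{-1}+m^{-1/2}).$$

*Proof.* Expanding the square gives
$$m^4\operatorname{Var}\|w\|^2=m\operatorname{Var}\|x_1\|^2+2m(m-1)\operatorname{tr}\Sigma^2 .$$
Since $\operatorname{tr}\Sigma^2\le\sigma^4/r$, this proves (2).

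Let $\Pi$ be the projection onto the ball of radius $\tau$ about $0$. Then $f=\frac13h\circ\Pi$ is bounded and 1-Lipschitz, and
$$|h(w)-3f(w)|\le2(\|w\|^2-\tau^2)_+/\tau .$$
Since $\mathbb E\|w\|^2\le\tau^2$, (2) bounds the second moment of the right side by $4\tau^2(\kappa/m+2/r)$. It remains to bound $\operatorname{Var}f(w)$.

We use the Lasry–Lions regularization [17]. For a bounded 1-Lipschitz $f$ on a Hilbert space and $\lambda>0$, the function
$$f_\lambda(x)=\sup_z\inf_v\Big[f(v)+\frac{\|v-z\|^2}{4\lambda}-\frac{\|z-x\|^2}{2\lambda}\Big]$$
is 1-Lipschitz, has a $(1/\lambda)$-Lipschitz gradient, and satisfies $|f_\lambda-f|\le\lambda$.

Expand $f_\lambda$ to first order at $w-x_i/m$, which is independent of $x_i$. The Efron–Stein inequality gives
$$\operatorname{Var}f_\lambda(w)\le\sum_i\mathbb E\big(f_\lambda(w)-f_\lambda(w-x_i/m)\big)^2\le\frac{2\|\Sigma\|}{m}+\frac{\mathbb E\|x_1\|^4}{2\lambda^2m^3}\le\frac{2\tau^2}r+\frac{\kappa\tau^4}{2\lambda^2m}.$$
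Now use $\operatorname{Var}f(w)\le2\operatorname{Var}f_\lambda(w)+2\lambda^2$ with $\lambda^2=\tau^2/\sqrt m$. ∎

**Lemma 3.** *Let $\tau=\sigma/\sqrt{n-1}$, and let $g:\mathbb R^d\to\mathbb R^d$ be $(1/\tau)$-Lipschitz with $\|g(0)\|\le1$. Under Assumptions 1 and 2,*
$$\mathbb E\Big(\frac1n\sum_i\langle g(u_i),x_i\rangle\Big)^2\le\frac{5\tau^2}r .$$

*Proof.* Each diagonal term satisfies $\mathbb E\langle g(u_i),x_i\rangle^2\le\|\Sigma\|\,\mathbb E\|g(u_i)\|^2\le4\|\Sigma\|$.

For an off-diagonal term, let $u_{12}=\frac1{n-1}\sum_{j\ge3}x_j$. In $\mathbb E\langle g(u_1),x_1\rangle\langle g(u_2),x_2\rangle$ we may subtract $g(u_{12})$ from both $g(u_1)$ and $g(u_2)$. Indeed, each added term is linear in $x_1$ or in $x_2$ given the other observations, and so has mean zero. By Cauchy–Schwarz and symmetry, the off-diagonal term is at most
$$\mathbb E\langle g(u_1)-g(u_{12}),x_1\rangle^2\le\|\Sigma\|\frac{\mathbb E\|x_2\|^2}{(n-1)^2\tau^2}\le\frac{\|\Sigma\|}{n-1}.$$
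Summing all terms and dividing by $n^2$ gives at most $5\|\Sigma\|/(n-1)\le5\tau^2/r$. ∎

## 7 Proof of Theorem 3

### 7.1 Additional notations

Rescale so that $\varepsilon=1$. Write $\theta=x^*$ and $X=\bar x=\theta+Z$, where $Z\sim N(0,I/d)$. The residuals $x_i-\bar x$ are independent of $Z$ and do not involve $\theta$, so we count them as private randomness. An *exponentially small* quantity is at most $e^{-c'd}$ for large $d$, where $c'>0$ depends only on fixed parameters such as $\eta$.

We use the following *two-run principle*. Draw $\theta$ and two functions at random, and run the estimator on both functions with the same data and private randomness. Suppose that, with probability at least $p$, the two outputs agree while the two targets differ by at least $\Delta$. Then the two mean absolute errors sum to at least $p\Delta$. So some fixed $\theta$ and function give mean absolute error at least $p\Delta/2$.

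We also use the fact that, for $V$ uniform on the unit sphere of $\mathbb R^k$, $k\ge2$, and a unit vector $v$,
$$\mathbb P(|\langle V,v\rangle|>t)\le(1-t^2)^{(k-1)/2},\qquad 0\le t\le1.\tag{3}$$
To see this, note that the left side is proportional to $\int_0^{\sqrt{1-t^2}}s^{k-2}(1-s^2)^{-1/2}ds$, and rescale $s$ to $[0,1]$.

### 7.2 Main proof

**The two norms.** Let $M=\lceil2^{d/2}e^{\eta d/2}\rceil$. Let $A=(a_1,\dots,a_M)$ consist of independent $N(0,I/d)$ vectors, and put $\hat a_j=a_j/\|a_j\|$. Draw $J$ uniformly from $\{1,\dots,M\}$ and set $\theta=a_J$. Define
$$\mathcal K=\Big\{g:\ \|g\|\le1,\ \ |\langle g,\hat a_j\rangle|\le\tfrac12+2\eta\ \text{ for all }j\Big\},$$
$$F_0(x)=\max_{g\in\mathcal K}\langle g,x\rangle,\qquad F_1(x)=\max\Big\{F_0(x),\ \frac{|\langle\theta,x\rangle|}{\max(1,\|\theta\|)}\Big\}.$$
Both functions are norms between $\frac12\|\cdot\|$ and $\|\cdot\|$, and $F_0$ depends only on $A$. With probability tending to one, $\|\theta\|\ge1-\eta$. In that case
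$$F_1(\theta)-F_0(\theta)\ge\|\theta\|\Big(\min(1,\|\theta\|)-\tfrac12-2\eta\Big)\ge\tfrac12-4\eta .\tag{4}$$

**Where the norms differ.** Put $b=\theta-X/2$. Let $G$ be the event that
$$\|X/2\|^2\le\tfrac12+\eta\qquad\text{and}\qquad|\langle X/2,\hat a_j\rangle|\le\tfrac12+\eta\ \text{ for all }j .$$
By Lemma 4, $\mathbb P(G)\to1$. On $G$, the set $\mathcal K$ contains the balls of radius $\eta$ about $\pm X/2$. Hence $F_0(q)\ge|\langle X/2,q\rangle|+\eta\|q\|$ for every $q$. It follows that, on $G$,
$$F_1(q)\ne F_0(q)\quad\Longrightarrow\quad|\langle b,q\rangle|>\eta\|q\| .\tag{5}$$

**Estimate for one evaluation.** Given $(X,A)$, let $J'$ be an independent draw from the conditional law of $J$. Put $b'=a_{J'}-X/2$ and
$$D=\mathbb E\big[(\langle b,b'\rangle-\eta^2/2)_+\,\big|\,X,A\big].$$
Condition on $(X,A)$ and take any unit vector $v$. Let $H=\{\langle b,v\rangle>\eta\}$ and $H'=\{\langle b',v\rangle>\eta\}$, and let $p$ be their common conditional probability. Conditional independence gives
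$$p^2\eta^2\le\big\|\mathbb E[b\mathbf 1_H\mid X,A]\big\|^2=\mathbb E\big[\langle b,b'\rangle\mathbf 1_H\mathbf 1_{H'}\mid X,A\big]\le\frac{p^2\eta^2}2+D .$$
Thus $p\le\sqrt{2D}/\eta$ for every unit vector $v$.

**Putting together.** In the run on $F_0$, all evaluation points are determined by $X$, $A$ and the private randomness. The run on $F_1$ is identical unless the two norms differ at one of these points. By (5) and a union bound over the points and the two signs,
$$\mathbb P(\text{the outputs differ})\le\mathbb P(G^c)+\frac{2Q\sqrt{2\,\mathbb ED}}{\eta}.$$
By Lemma 5, $\mathbb ED$ is exponentially small. So the right side tends to zero for $Q\le e^{cd}$ when $c$ is small enough. By (4) and the two-run principle, the worst-case mean absolute error is at least $(1-o(1))(\frac14-2\eta)$. This exceeds $\frac14-3\eta$ for large $d$. ∎

**Remark.** The theorem also holds for estimators that may request exact proximal points. Since $F_1\ge F_0$, a proximal point of $F_0$ at which the two norms agree is also the proximal point of $F_1$.

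### 7.3 Proof of Corollary 2

Let $F_W$ be the support function of $W$. For this function, $g(u)$ is the projection of $u/\tau$ onto $W$, and the supporting plane at $y(u)$ is $x\mapsto\langle g(u),x\rangle$. Lemma 1, translated to mean $x^*$ and applied with $u=\bar x$ and $\tau=\varepsilon$, gives the upper bound.

For the lower bound, let $W$ be the convex hull of the $\hat a_j$. Then $F_W(\theta)=\|\theta\|$, whose mean tends to $1$. Given $(X,A)$, the expected payoff of any rule is at most
$$F_W(X/2)+\|\mathbb E[b\mid X,A]\| .$$
The first term is at most $\frac12+\eta$ on $G$ and at most $\|X\|/2$ always, so its mean is at most $\frac12+\eta+o(1)$. The second term has second moment $\mathbb E\langle b,b'\rangle\le\eta^2/2+\mathbb ED$.

The Bayes regret given $A$ therefore has mean at least $\frac12-2\eta-o(1)$. Some realization of $A$ attains this value, and $\eta$ is arbitrary. ∎

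### 7.4 Lemmas

The first lemma uses that the code is not too large.

**Lemma 4.** $\mathbb P(G)\to1$ *as* $d\to\infty$.

*Proof.* Both $\|X/2\|^2$ and $\langle X/2,\hat a_J\rangle$ tend to $1/2$ in probability. Given $J$, each $\hat a_j$ with $j\ne J$ is uniform on the sphere and independent of $X$. By (3), the probability that one of them has $|\langle\hat a_j,X\rangle|>(\frac12+\eta)^{1/2}\|X\|$ is at most
$$M(\tfrac12-\eta)^{(d-1)/2}\le M\,2^{-(d-1)/2}e^{-\eta(d-1)}\to0 .$$
These three facts imply the claim. ∎

The second uses that the code is not too small.

**Lemma 5.** $\mathbb ED$ *is exponentially small.*

*Proof.* We first show that $\mathbb P(J'=J)$ is exponentially small. The density ratio of $N(a_j,I/d)$ to $N(0,2I/d)$ at $X$ is
$$L_j=2^{d/2}\exp\Big(\frac d4\|X\|^2-\frac d2\|X-a_j\|^2\Big),$$
and the conditional law of $J$ has weights $\pi_j=L_j/\sum_lL_l$. Put $\Lambda=2^{d/2}e^{\eta d/4}$. Chi-square concentration for $\|X\|^2$ and $\|Z\|^2$ shows that $\mathbb P(L_J>\Lambda)$ is exponentially small. Let $\mathbb E_0$ denote expectation with $X\sim N(0,2I/d)$ independent of $A$. Then
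$$\mathbb P(J'=J,\ L_J\le\Lambda)=\mathbb E_0\Big[\frac1M\sum_jL_j\pi_j\mathbf 1\{L_j\le\Lambda\}\Big]\le\frac\Lambda M\le e^{-\eta d/4}.$$

Next, $(X,b')$ has the same law as $(X,b)$, and $b\sim N(0,I/(2d))$ is independent of $X$. So, outside an event of exponentially small probability, $b$ and $b'$ have norms at most $1$, and their components along $X$ have lengths at most $\eta/2$.

Their components orthogonal to $X$ are those of $a_J$ and $a_{J'}$. For fixed $X$, the joint density of $(A,X,J,J')$ depends on each $a_j$ only through $\|a_j\|$ and $\langle a_j,X\rangle$. Hence, given $X,J,J'$ with $J\ne J'$, the directions of these two orthogonal components are independent and uniform on the unit sphere of $X^\perp$. By (3), the inner product of the directions exceeds $\eta^2/4$ with exponentially small probability.

Altogether, $\langle b,b'\rangle\le\eta^2/4+\eta^2/4$ outside an event of exponentially small probability. Since $\mathbb E\langle b,b'\rangle^2\le\mathbb E\|b\|^4\le1$, the Cauchy–Schwarz inequality finishes the proof. ∎

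## 8 Proof of Theorem 4

### 8.1 Upper bounds

**Parts (a) and (b).** Use $F(\bar x)$ and $F(\bar x)-\varepsilon/2$, respectively. For $F\in\mathcal C$, the bias of $F(\bar x)$ lies in $[0,\varepsilon]$. Its standard deviation is $o(\varepsilon)$ by Lemma 2.

**Grouping.** For (c) and (d), fix $N\ge2$. Form $N$ disjoint groups of $k=\lfloor n/N\rfloor$ observations, with means $v_1,\dots,v_N$. By (2), these means satisfy Assumptions 1 and 2 with parameters $\sigma^2/k$, $r$ and $\kappa+3$.

We apply the methods to the $v_i$. Now $u_i$ is the mean of the other groups, and $\tau=\sigma/\sqrt{k(N-1)}$. In Theorem 2 we then have
$$\tau/\varepsilon\to\sqrt{N/(N-1)},\qquad\omega\to N^{-1/4}.$$
Since $N$ is arbitrary, it suffices to implement each method within the budget, with negligible extra error, for fixed $N$.

**Part (c).** Replace each $y_i$ by the approximation of Lemma 6 with $t=\lfloor(Q/N-1)/2\rfloor$. This uses at most $N(2t+1)\le Q$ evaluations in total.

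On the ball of radius $\tau$ about $u_i$, the summand $F(y)+\langle u_i-y,v_i-y\rangle/\tau$ is Lipschitz in $y$ with constant $3+\|v_i-u_i\|/\tau$. Also $\mathbb E\|v_i-u_i\|^2\le N\tau^2$. Applying Lemma 6 conditionally on the data, the estimate changes by at most $C\tau\sqrt{Nd/t}=o(\varepsilon)$ in $L^2$.

**Part (d).** Replace $\langle\nabla F(u_i),v_i-u_i\rangle$ by $n[F(u_i+(v_i-u_i)/n)-F(u_i)]$. The change is at most $\|v_i-u_i\|^2/(2n)$, which is $o(\varepsilon^2)$ in $L^2$.

Let $\bar v$ be the mean of the $v_i$. Add $F(\bar x)-F(\bar v)$ to the estimate, so that it equals $F(\bar x)$ for affine $F$. As in Section 6, we may then assume $x^*=0$ and $\nabla F(0)=0$. The added term is at most $(\|\bar x\|+\|\bar v\|)\|\bar x-\bar v\|$ in absolute value. In $L^4$, the first factor is $O(\varepsilon)$. The second is $O(N\sigma/n)=o(\varepsilon)$, because fewer than $N$ observations were left out of the groups. The resulting estimator uses $2N+2$ nonadaptive evaluations.

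### 8.2 Lower bounds

Part (c) follows from Theorem 3, since $d\ge r\to\infty$. For the other parts, we keep the notation of Section 7.1 and fix $0<R<\rho<1$.

Draw $\theta\sim N(0,s^2I/d)$, where $s^2/(1+s^2)=\rho^2$. Then $\theta=m+\zeta$, where $m=\rho^2X$ and $\zeta\sim N(0,\rho^2I/d)$ is independent of the data. Let $q$ be a point determined by the data and the private randomness. By Anderson's inequality, a centered ball has the largest Gaussian measure among its translates, so
$$\mathbb P(\|q-\theta\|\le R)\le\mathbb P(\|\zeta\|\le R),\tag{6}$$
which is exponentially small. In each case below, we apply the two-run principle and then let $R\to1$.

**Part (a).** Take $F_\pm(x)=\pm(R-\|x-\theta\|)_+$. By (6), with probability tending to one, both runs coincide with the run on the zero function. The targets differ by $2R$.

**Part (b).** Take $F_0(x)=\|x-\theta\|$ and $F_1=\max\{F_0,R\}$, whose targets differ by $R$. The runs agree if the run on $F_0$ evaluates no point within distance $R$ of $\theta$. For nonadaptive estimators, this has probability tending to one by (6).

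Now let the estimator be adaptive, with $Q=o(d)$. Condition on the data, the private randomness and $\|\zeta\|$. The value $F_0(q)$ is then determined by $\langle q-m,\zeta\rangle$. By Gram–Schmidt, we can choose orthonormal vectors $f_1,\dots,f_Q$ such that the $t$-th evaluation point $q_t$ lies in $m+\operatorname{span}(f_1,\dots,f_t)$, and $f_t$ depends only on the numbers $\langle\zeta,f_l\rangle$ with $l<t$.

By induction, given these numbers, the component of $\zeta$ orthogonal to $f_1,\dots,f_{t-1}$ is uniform on a sphere in that complement. Hence $\mathbb E\langle\zeta,f_t\rangle^2\le1/(d-t+1)$. For every $t$,
$$\|q_t-\theta\|^2\ge\|\zeta\|^2-\sum_{l\le Q}\langle\zeta,f_l\rangle^2 .$$
The sum has mean at most $Q/(d-Q)\to0$. So the right side tends to $\rho^2>R^2$ in probability, as required.

**Part (d).** Let
$$\psi(t)=\begin{cases}R^2/8-t^2/4,&0\le t\le R/2,\\ (R-t)_+^2/4,&t\ge R/2.\end{cases}$$
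This function is $C^1$, and both $|\psi''(t)|$ and $|\psi'(t)/t|$ are at most $1/2$ almost everywhere. So $\psi(\|x-\theta\|)$ has a $\frac12$-Lipschitz gradient, and
$$F_\pm(x)=\|x\|^2/4\pm\psi(\|x-\theta\|)$$
both belong to $\mathcal S$. By (6), with probability tending to one, both runs coincide with the run on $\|x\|^2/4$.

The two functions have the same gradient at $\theta$, and their values there differ by $R^2/4$. The worst-case second-order error is thus at least $R^2/8-o(1)$. ∎

### 8.3 Lemmas

The following is a standard application of two-point gradient estimates [18, 19].

**Lemma 6.** *Given $F\in\mathcal C$, $u$, $\tau$ and an integer $t\ge1$, one can use $2t$ evaluations to compute a random point $\tilde y$ with $\|\tilde y-u\|\le\tau$ and $\mathbb E\|\tilde y-y(u)\|^2\le C\tau^2d/t$.*

*Proof.* Let $\xi\sim N(0,I)$, $\delta=\tau/t$ and $F_\delta(z)=\mathbb EF(z+\delta\xi)$. Then $F_\delta\in\mathcal C$ and $0\le F_\delta-F\le\delta\sqrt d$. Let $y_\delta$ be the proximal point of $F_\delta$ at $u$. Strong convexity of the two proximal objectives gives $\|y_\delta-y(u)\|^2\le\tau\delta\sqrt d\le\tau^2d/t$.

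The vector
$$\Gamma(z)=\frac{F(z+\delta\xi)-F(z-\delta\xi)}{2\delta}\,\xi$$
has mean $\nabla F_\delta(z)$. Its scalar factor is an odd 1-Lipschitz function of $\xi$, so Gaussian concentration bounds the fourth moment of that factor by a constant. By Cauchy–Schwarz, $\mathbb E\|\Gamma(z)\|^2\le Cd$.

Start from $z_1=u$ and set $z_{s+1}=z_s-(z_s-u+\tau\Gamma(z_s))/s$, with a fresh $\xi$ at each step. Since $u-y_\delta=\tau\nabla F_\delta(y_\delta)$, the differences $\Delta_s=z_s-y_\delta$ satisfy
$$s\Delta_{s+1}=(s-1)\Delta_s-\tau\big(\Gamma(z_s)-\nabla F_\delta(y_\delta)\big).$$
On squaring, the cross term has nonpositive mean because $\nabla F_\delta$ is monotone. Therefore
$$s^2\,\mathbb E\|\Delta_{s+1}\|^2\le(s-1)^2\,\mathbb E\|\Delta_s\|^2+C\tau^2d ,$$
and summing gives $\mathbb E\|\Delta_{t+1}\|^2\le C\tau^2d/t$. Let $\tilde y$ be the projection of $z_{t+1}$ onto the ball of radius $\tau$ about $u$. This ball contains $y(u)$, so the projection does not increase the distance to it. ∎

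## 9 Proof of Theorem 5

The upper bound follows from Theorem 2(a). For the lower bound, we hide one bit in a random polynomial, as in Shamir's secret sharing [20].

**The distributions.** Take $\sigma=1$ and a prime $p$ with $2n\le p\le4n$. Index $2np\le d$ of the coordinates by pairs $(i,a)\in\{1,\dots,2n\}\times\mathbb F_p$. For a polynomial $f$ over $\mathbb F_p$, let $\mu_f$ be uniform on the $2n$ basis vectors $e_{(i,f(i))}$, and let $x_f$ be its mean. Under $\mu_f$ we have $\|x-x_f\|\le1$ and $\|\Sigma\|\le1/(2n)$. So Assumptions 1 and 2 hold.

**The function.** Put $k=\lceil2n(1-e^{-1/2})+n^{2/3}\rceil$. For $\beta\in\{0,1\}$, let $\mathcal D_\beta$ be the set of polynomials of degree at most $k$ whose coefficient of degree $k$ is $\beta$. Define
$$F(x)=\sqrt{2n}\,\max_{f\in\mathcal D_1}\langle x_f,x\rangle .$$
Since $\|x_f\|=(2n)^{-1/2}$, we have $F\in\mathcal C$, and $F(x_f)=(2n)^{-1/2}$ for $f\in\mathcal D_1$.

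A polynomial in $\mathcal D_0$ agrees with one in $\mathcal D_1$ at no more than $k$ points. Hence $F(x_f)\le k(2n)^{-3/2}$ for $f\in\mathcal D_0$. The two sets of values are separated by at least
$$\Delta=\frac{1-k/(2n)}{\sqrt{2n}}=\frac{1+o(1)}{\sqrt{2en}} .$$

**Putting together.** Draw $f$ uniformly from $\mathcal D_\beta$, and then draw $n$ observations from $\mu_f$. The sampled indices $i$ are independent of $f$. The number of distinct ones has mean $2n(1-e^{-1/2})+O(1)$, and variance at most $n$ by the Efron–Stein inequality. It is therefore at most $k$ with probability tending to one.

By interpolation, the values of $f$ at any $k$ or fewer distinct points are independent and uniform, for either value of $\beta$. So the two laws of the data have total variation distance $o(1)$. They can be coupled to agree with probability $1-o(1)$, and then the two mean absolute errors of any estimator sum to at least $(1-o(1))\Delta$. One of them is at least $(1-o(1))\varepsilon/\sqrt{8e}$. ∎
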